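# Composing Quantitative Strategy Templates: Continuity and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantitative strategy templates (QaSTels) describe winning strategies of energy and mean-payoff games by local thresholds, but templates for different objectives can block each other. For finite turn-based games with $d$ integer weight functions, we determine when QaSTels can be composed and what it costs when they cannot. We study the QaSTels of all convex combinations of the weights, on a part of the graph that the opponent cannot leave. A conflict-free intersection of finitely many such templates exists if and only if the thresholds can be chosen *continuously* in the combination. This in turn holds if and only if all $d$ mean-payoff objectives can be won with finite memory. Otherwise, the failure of continuity defines an integer $k\in\{1,\dots,d\}$, and the battery capacity needed to survive $t$ steps grows exactly like $t^{1/k}$. Every such $k$ occurs, one strategy attains the rate for all $t$, and $k$ is computable in pseudo-polynomial time for fixed $d$. In particular, every winnable conjunction of limit-inferior mean-payoff objectives can be won with losses $O(\sqrt t)$. For batteries of unlimited capacity we obtain a partial classification.

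## 1 Introduction

A controller that manages a limited resource against an uncertain environment is naturally modelled as a player in an energy or mean-payoff game. Anand, Nayak, Raha, Sağlam and Schmuck [2] proposed to give such a controller a *quantitative strategy template* (QaSTel) in place of a single strategy. A QaSTel attaches a threshold to every edge, and the controller may use any edge whose threshold is met by its current credit.

Much of the appeal of templates for qualitative objectives is that they can be computed separately and then combined [3]. This is what [2] does not obtain for QaSTels. Given several mean-payoff objectives, its algorithm returns one infinite-memory strategy for their limit-superior versions. It returns no template, and it does not bound the losses along the way.

There is a real obstacle. Consider a robot with two resources and two stations. Each station converts one resource into the other, and travelling between them consumes a little of both. The robot can make the average loss tend to zero by travelling more and more rarely, but it then needs larger and larger stores. Two questions arise. When can QaSTels be composed? When they cannot, how fast must the stores grow?

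We answer both questions by considering the QaSTels of all convex combinations $\lambda\cdot w$ of the weight functions, and asking how their thresholds depend on $\lambda$. In the robot example the thresholds must jump at the point where both resources have the same price. We show that discontinuities are the only obstacle to composition, and that their depth determines the cost.

Our results, for finite turn-based games with $d$ integer weight functions, are the following.

(i) We define the *order* to which QaSTels can be chosen continuously, and the *exponent* $k$, which is the order plus one. We prove that $k\in\{1,\dots,d,\infty\}$. For finite $k$, batteries of capacity $B$ last $\Theta(B^k)$ steps under optimal play, and one strategy needs only capacity $O(t^{1/k})$ at every time $t$ (Theorem 1).

(ii) For fixed $d$, the constants in these bounds are polynomial in the number of nodes and the largest weight. Hence $k$ is computable in pseudo-polynomial time (Corollary 1).

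(iii) A conflict-free composition of QaSTels exists exactly when the thresholds can be chosen continuously, and exactly when finite memory suffices (Theorem 2). If $2\le k<\infty$, composition becomes possible after adding $\varepsilon$ to all weights, with optimal capacity $\Theta(\varepsilon^{-1/(k-1)})$ (Theorem 3).

(iv) We derive the optimal worst-case rate $\sqrt t$ for winnable conjunctions of limit-inferior objectives, and the possible rates in bounding games. For unlimited capacity, the optimal deficit is $\Theta(t^{1/k'})$ for an integer $k'$, or $O(\log t)$ (Theorem 4). We do not classify the rates below $\log t$ in that model.

All proofs are in the appendix.

**Related Work.** Velner et al. [15] showed that multi-energy games with unknown credit are equivalent to multi-mean-payoff games with finite memory. Chatterjee and Velner [9] solved multi-mean-payoff games through one-dimensional combinations of the weights. In our terms, they decide whether $k\ge2$. Jurdziński, Lazić and Schmitz [12], and later Colcombet et al. [10], used nested half-spaces to solve multi-energy games in pseudo-polynomial time for fixed $d$. They decide whether $k=\infty$, with better constants than ours. Our certificates are bounded-depth relatives of their perfect half-spaces. It is observed in [12, Sect. 4.3] that the strategy of [9] guarantees growth $O(t^{3/4})$, and that its natural variants only give bounds in $\omega(\sqrt t)$.

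Integer exponents are known from the termination analysis of vector addition systems. Brázdil et al. [7] obtained exponents at most $d$ for strongly connected one-player systems with linearly bounded counters. Zuleger [16] removed the boundedness assumption, and Ajdarów and Kučera [1] extended the analysis to games. Thus the appearance of integer exponents for a fixed system is not new. Our contribution is to identify the exponent with a continuity property of templates, to prove the composition theorems, and to obtain pseudo-polynomial constants in two-player games. The usual induction on the opponent's edges [13], which we use only for Theorem 4, loses a factor exponential in the size of the graph.

We borrow three tools. The iterated refinement in Definition 3 is the derived mapping of continuous selection theory [8]. Zonotopes as invariants come from vector balancing [4]; compare the perceptron cycling theorem [6]. The convexity identity behind Lemma 5 appears in [14]. Steering against the accumulated loss goes back to Blackwell [5].

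## 2 Preliminaries

We write $[a;b]$ for an interval of integers and $\mathbf 1$ for the all-ones vector. Inequalities and minima of vectors are taken coordinatewise.

**Games.** A game graph $G=(V,E)$ has $n$ nodes, partitioned into the nodes $V_0$ of Player 0 and $V_1$ of Player 1. Every node has an outgoing edge. The weight function is $w:E\to[-W;W]^d$ with $W\ge1$, and $w(\rho)$ is the total weight of a finite path $\rho$. Strategies are deterministic and may use the whole history. Unless stated otherwise, they belong to Player 0.

**Arenas and Permits.** Let $X\subseteq V$. A *permit on $X$* is a set of edges inside $X$ that contains every outgoing edge of every node in $X\cap V_1$, and at least one outgoing edge of every node in $X\cap V_0$. We call $X$ an *arena* if it has a permit. Player 0 can then keep the play in any chosen permit.

**Objectives.** A play $\rho$ satisfies the *multi-mean-payoff objective* if $\liminf_t w_i(\rho[0;t])/t\ge0$ for all $i$. It satisfies the *multi-energy objective* with credit $x$ if $x+w(\rho[0;t])\ge0$ for all $t$. Player 0 wins the latter with some credit if and only if she wins the former with finite memory [15].

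**Drawdown and Lifetime.** The *drawdown* of a finite path is the maximum of $-w_i(\rho')$ over all coordinates $i$ and all infixes $\rho'$, including the empty one. It is at most $B$ exactly when $d$ batteries of capacity $B$, initially full and updated by
$$x\mapsto\min(x+w(e),B\mathbf 1),$$
never become negative.

For a strategy $\pi$ from $v$, let $D_\pi(t)$ be the largest drawdown of a $\pi$-path of length $t$ from $v$. The *lifetime* $L_v(B)\in\mathbb N\cup\{\infty\}$ is the supremum of all $t$ such that some $\pi$ has $D_\pi(t)\le B$. For an integer $B$, this is the survival time in a safety game with $n(B+1)^d$ configurations. Hence it is computable by backward induction, and $L_v(B)\ge n(B+1)^d$ implies $L_v(B)=\infty$.

**Constants.** A *moderate constant* is an explicit positive integer that depends only on $d,n,W$ and is at most $(2dnW)^{p(d)}$, for an absolute polynomial $p$.

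## 3 Families of QaSTels

Let $\Delta=\{\lambda\in\mathbb R^d_{\ge0}:\sum_i\lambda_i=1\}$, and fix an arena $X$. For $\lambda\in\Delta$ and $h\in\mathbb R^X$, the *slack* of an edge $e=(u,u')$ inside $X$ is
$$h(u)+\lambda\cdot w(e)-h(u').$$

**Definition 1 (Inductive Thresholds).** The vector $h$ is *$\varepsilon$-inductive at $\lambda$* if the edges of slack at least $-\varepsilon$ form a permit on $X$. For $\varepsilon=0$ we say *inductive*. The QaSTel of $(\lambda,h)$ is
$$\Pi_{\lambda,h}(u,c)=\{e=(u,u')\in E: u'\in X,\ c+\lambda\cdot w(e)\ge h(u')\}.$$

The optimal QaSTel of [2] corresponds to taking for $h$ the minimal winning credits. We allow all real threshold vectors.

A *family* is a map $\lambda\mapsto h_\lambda$ on $\Delta$. It is $\varepsilon$-inductive if each $h_\lambda$ is $\varepsilon$-inductive at $\lambda$. It is *$\Lambda$-Lipschitz* if $\|h_\lambda-h_{\lambda'}\|_\infty\le\Lambda\|\lambda-\lambda'\|_1$. It has *width $\Lambda$* if
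$$h_\lambda(u)=\min_{p\in P_u}\lambda\cdot p$$
for finite non-empty sets $P_u\subseteq[0,\Lambda]^d$. A family of width $\Lambda$ is $\Lambda$-Lipschitz.

**Definition 2 (Composition).** A *composition on $X$* consists of a finite set $S\subseteq\Delta$ and a vector $h_\lambda\in\mathbb R^X$ for each $\lambda\in S$. At a Player 0 node $u$ with credit vector $x$, it allows the edges in
$$\bigcap_{\lambda\in S}\Pi_{\lambda,h_\lambda}(u,\lambda\cdot x).$$
Call $x$ *safe at $u$* if $\lambda\cdot x\ge h_\lambda(u)$ for all $\lambda\in S$. The composition is *conflict-free* if safe credits are non-negative and the following holds whenever $x$ is safe at $u$: some outgoing edge (if $u\in V_0$), or every outgoing edge (if $u\in V_1$), leads to a safe credit. It has *capacity $B$* if $B\mathbf 1$ is safe at every node of $X$, and $\min(x,B\mathbf 1)$ is safe whenever $x$ is.

An edge is allowed exactly when it leads to a safe credit. So a controller that starts with a safe credit and follows a conflict-free composition is never blocked and never runs out of energy, whichever allowed edges it prefers.

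The next definition measures how often a template can be adapted to nearby objectives by small changes.

**Definition 3 (Order).** A vector $h$ has *order at least $1$ at $\lambda$* if it is inductive at $\lambda$. It has *order at least $j+1$ at $\lambda$* if it is inductive at $\lambda$ and, for every $\delta>0$, every $\lambda'\in\Delta$ close enough to $\lambda$ has a vector $h'$ of order at least $j$ with $\|h'-h\|_\infty\le\delta$.

An arena has order at least $j$ if every $\lambda\in\Delta$ has a vector of order at least $j$. Every arena has order at least $0$. The *exponent* of a node $v$ is
$$k(v)=1+\sup\{j:\text{some arena containing $v$ has order at least } j\}.$$

**Example 1.** Let $a,b$ be Player 0 nodes with self-loops of weights $(1,-1)$ and $(-1,1)$, respectively, joined in both directions by edges of weight $(-1,-1)$. Every $\lambda$ has an inductive vector. If $\lambda_1>\lambda_2$, the loop at $b$ is negative, which forces $h(b)\ge h(a)+1$. If $\lambda_1<\lambda_2$, we need $h(a)\ge h(b)+1$. So no vector has order at least $2$ at $(\frac12,\frac12)$, and $k(a)=2$. This is the robot from the introduction.

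## 4 Optimal Rates from QaSTels

The exponent is defined without reference to time or capacity. Our main theorem shows that it determines how the two are related.

**Theorem 1.** *There is a moderate constant $C$ such that the following holds for every node $v$, with $k=k(v)$.*

1. *$k\in\{1,\dots,d\}\cup\{\infty\}$.*
2. *If $k=\infty$, then $L_v(C)=\infty$. If $k<\infty$, then for every integer $B\ge1$,*
$$\lfloor B/C\rfloor^{k}\le L_v(B)\le(CB)^k.$$
3. *If $k<\infty$, some strategy $\pi$ from $v$ has $D_\pi(t)\le Ct^{1/k}$ for all $t$. Every strategy $\pi$ from $v$ has $D_\pi(t)\ge t^{1/k}/C$ for all $t>C^k$.*

In particular, lifetimes have gaps. If Player 0 survives more than $(CB)^j$ steps for a single capacity $B$, then she survives $\lfloor B'/C\rfloor^{j+1}$ steps for every capacity $B'$.

**Corollary 1.** *The exponents of all nodes can be computed in time $(2dnW)^{d^{O(1)}}$.*

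**Proposition 1.** *For all $1\le k\le d$, exponent $k$ occurs in a one-player game with weights in $[-1;1]^d$.*

**Finite Certificates.** The proof replaces the topological Definition 3 by a finite one. Put $M=nW$ and $R=(dM)^d$, and let
$$\mathcal A=[-M;M]^d,\qquad \mathcal R=\{r\in\mathbb N^d:1\le\|r\|_1\le R\},\qquad \mathcal M=\{\mu\in\mathbb N^d:1\le\|\mu\|_1\le dR\}.$$
The set $\mathcal A$ contains the weight of every simple cycle.

**Definition 4 (Certificate).** A *$j$-certificate on $X$* assigns a permit $H_\gamma$ on $X$ to every sequence $\gamma$ over $\mathcal M$ of length at most $j$. For $|\gamma|<j$ and $\mu\in\mathcal M$ we require:

- $H_{\gamma\mu}\subseteq H_\gamma$;
- if $c$ is a simple cycle in $H_{\gamma\mu}$ and $\nu\cdot w(c)=0$ for all $\nu$ in $\gamma$, then $\mu\cdot w(c)\ge0$.

Thus, for a simple cycle $c$ in $H_{(\mu_1,\dots,\mu_i)}$, the first non-zero number among $\mu_1\cdot w(c),\dots,\mu_i\cdot w(c)$ is positive, if there is one.

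**Lemma 1.** *An arena has order at least $j$ if and only if it has a $j$-certificate.*

**From Lifetimes to Certificates.** A long lifetime gives an almost inductive family that changes slowly with $\lambda$. Inspecting this family at $j$ different scales gives a certificate.

**Lemma 2.** *Let $B,T\ge1$ be integers. If $L_v(B)\ge nT$, then some arena containing $v$ has a $(2B/T)$-inductive family of width $3B$. If $L_v(B)=\infty$, then $\{u:L_u(B)=\infty\}$ is an arena with an inductive family of width $B$.*

**Lemma 3.** *Let $\kappa=1/(2ndR)$, $j\ge1$ and $\Lambda\ge W$. If an arena has a $\Lambda$-Lipschitz $\varepsilon$-inductive family with $\varepsilon\le\kappa^j/(7\Lambda)^{j-1}$, then it has a $j$-certificate.*

**From Certificates to Lifetimes.** The converse is the main step. Each level of a certificate multiplies the lifetime by a factor proportional to the capacity.

**Lemma 4.** *There is a moderate constant $C_*$ with the following property. Suppose that $X$ has a $j$-certificate with $0\le j\le d$, and let $b\ge1$ be an integer. From every node of $X$, Player 0 can stay in $X$ and keep the drawdown at most $C_*b$ for $b^{j+1}$ steps.*

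The difficulty is that every change of permit can lose some energy, and Player 1 can provoke frequent changes. Our strategy works in epochs of at most $d$ phases. A phase either lasts long, so that its loss is affordable, or it gains enough to reduce the dimension of the span of the endangered directions. An epoch without a long phase therefore repairs all of its own losses.

## 5 Composing QaSTels

A family of bounded width gives, for each $\lambda$ separately, an edge that is good for $\lambda$. A composition needs one edge that is good for all $\lambda$ at once. It suffices to raise the thresholds by an amount that does not depend on the node.

**Lemma 5.** *Let $0\le\varepsilon\le1$, and let $(h_\lambda)$ be an $\varepsilon$-inductive family of width $\Lambda$ on $X$. There are a finite set $S\subseteq\Delta$ and numbers $g_\lambda\ge0$ such that the vectors $h_\lambda+g_\lambda\mathbf 1$, for $\lambda\in S$, form a conflict-free composition for the weights $w+\varepsilon\mathbf 1$. It has capacity $\Lambda+dn(\Lambda+3W)$.*

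Together with Theorem 1, this characterizes composability.

**Theorem 2.** *For a node $v$, the following are equivalent.*

- *(a) $k(v)=\infty$.*
- *(b) Player 0 wins the multi-mean-payoff objective from $v$ with finite memory.*
- *(c) Some arena containing $v$ has a continuous inductive family.*
- *(d) Some arena containing $v$ has a conflict-free composition.*

*Moreover, one conflict-free composition of moderate capacity covers all such nodes. Every finite-memory winning strategy from such a node follows this composition when the initial credit is large enough and is not capped.*

The last statement extends the permissiveness guarantee of [2] for finite-memory strategies from one mean-payoff objective to $d$ of them.

When composition is impossible but $k\ge2$, an arbitrarily small recharge restores it. The capacity that it needs has the same order of growth as the best Lipschitz constant of the templates.

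**Theorem 3.** *There is a moderate constant $C$ such that the following holds whenever $2\le k=k(v)<\infty$ and $0<\varepsilon\le1$. Put $\beta=\varepsilon^{-1/(k-1)}$.*

1. *Some arena containing $v$ has a $C\beta$-Lipschitz $\varepsilon$-inductive family, and a conflict-free composition for $w+\varepsilon\mathbf 1$ of capacity $C\beta$.*
2. *If an arena containing $v$ has a $\Lambda$-Lipschitz $\varepsilon$-inductive family with $\Lambda\ge W$, then $\Lambda\ge\beta/C$.*
3. *If any strategy from $v$ keeps the drawdown for $w+\varepsilon\mathbf 1$ at most $B\ge1$ forever, then $B\ge\beta/C$.*

By the third item, restricting the controller to an intersection of QaSTels costs only a moderate factor in capacity.

## 6 Applications

### 6.1 Mean-Payoff and Bounding Games

**Corollary 2.** *Player 0 wins the multi-mean-payoff objective from $v$ if and only if $k(v)\ge2$. In that case some strategy has $D_\pi(t)\le C\sqrt t$ for all $t$, where $C$ is moderate.*

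Example 1 shows that $\sqrt t$ cannot be improved in general. For two objectives, the only optimal rates are bounded, $\sqrt t$ and $t$.

In the *bounding games* of [12], Player 0 wants to keep the total weight close to zero from both sides.

**Corollary 3.** *From every node, the optimal worst-case growth of $\max_{s\le t}\|w(\rho[0;s])\|_\infty$ is either $O(1)$ or $\Theta(t^{1/k})$ for an integer $1\le k\le d+1$. One strategy attains it for all large $t$, and the rate is computable in time $(2dnW)^{d^{O(1)}}$.*

### 6.2 Batteries of Unlimited Capacity

If surplus energy can be stored without limit, only prefixes matter. The *deficit* of a strategy at time $t$ is the maximum of $-w_i(\rho)$ over all coordinates $i$ and all its paths $\rho$ of length at most $t$. It is at most $D_\pi(t)$, so our upper bounds on drawdown still apply. It can also be much smaller. The next result combines Zuleger's one-player theorem [16] with the induction from [13]. Its constants depend on the game and are not claimed to be moderate.

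**Theorem 4.** *For every node $v$, one of the following holds.*

1. *For some integer $1\le k'\le2^d$, one strategy from $v$ has deficit $O(t^{1/k'})$ and every strategy from $v$ has deficit $\Omega(t^{1/k'})$.*
2. *Some strategy from $v$ has deficit $O(\log t)$.*

**Example 2.** Take two Player 0 nodes with loops $(-1,2,0)$ and $(1,-1,0)$, and let each move between them have weight $(0,0,-1)$. Capacity $B$ allows $\Theta(B)$ moves between the nodes and $\Theta(B)$ loops after each, so $k=2$. Without a cap, each round trip can double the first resource, and can increase the sum of the first two by at most a constant factor. Credit $N$ then lasts $2^{\Theta(N)}$ steps. The optimal drawdown is $\Theta(\sqrt t)$, while the optimal deficit is $\Theta(\log t)$.

## References

1. Ajdarów, M., Kučera, A.: Deciding polynomial termination complexity for VASS programs. CONCUR (2021)
2. Anand, A., Nayak, S.P., Raha, R., Sağlam, I., Schmuck, A.-K.: Quantitative strategy templates. arXiv:2504.16528 (2025)
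3. Anand, A., Nayak, S.P., Schmuck, A.-K.: Synthesizing permissive winning strategy templates for parity games. CAV (2023)
4. Bárány, I.: On a class of balancing games. J. Combin. Theory Ser. A 26 (1979)
5. Blackwell, D.: An analog of the minimax theorem for vector payoffs. Pacific J. Math. 6 (1956)
6. Block, H.D., Levin, S.A.: On the boundedness of an iterative procedure for solving a system of linear inequalities. Proc. Amer. Math. Soc. 26 (1970)
7. Brázdil, T., Chatterjee, K., Kučera, A., Novotný, P., Velan, D., Zuleger, F.: Efficient algorithms for asymptotic bounds on termination time in VASS. LICS (2018)
8. Brown, A.L.: Set valued mappings, continuous selections, and metric projections. J. Approx. Theory 57 (1989)
9. Chatterjee, K., Velner, Y.: Hyperplane separation technique for multidimensional mean-payoff games. CONCUR (2013)
10. Colcombet, T., Jurdziński, M., Lazić, R., Schmitz, S.: Perfect half space games. LICS (2017)
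11. Ehrenfeucht, A., Mycielski, J.: Positional strategies for mean payoff games. Int. J. Game Theory 8 (1979)
12. Jurdziński, M., Lazić, R., Schmitz, S.: Fixed-dimensional energy games are in pseudo-polynomial time. ICALP (2015). Section numbers refer to arXiv:1502.06875
13. Kopczyński, E.: Half-positional determinacy of infinite games. ICALP (2006)
14. Schneider, R.: A measure of convexity for compact sets. Pacific J. Math. 58 (1975)
15. Velner, Y., Chatterjee, K., Doyen, L., Henzinger, T.A., Rabinovich, A., Raskin, J.-F.: The complexity of multi-mean-payoff and multi-energy games. Inf. Comput. 241 (2015)
16. Zuleger, F.: The polynomial complexity of vector addition systems with states. FoSSaCS (2020)

## A Missing Proofs

### A.1 Two Geometric Facts

We say that $r$ *conforms to* $\lambda$ if $a\cdot\lambda\ge0$ implies $a\cdot r\ge0$ for all $a\in\mathcal A$. Recall that $\mathcal A=-\mathcal A$ and that $\mathcal A$ contains the unit vectors.

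**Fact 1.** *Every non-zero $\lambda\in\mathbb R^d_{\ge0}$ is a positive combination of at most $d$ vectors of $\mathcal R$ that conform to it. Their sum $\mu$ lies in $\mathcal M$, and $a\cdot\mu$ has the sign of $a\cdot\lambda$ for all $a\in\mathcal A$.*

*Proof.* The vectors conforming to $\lambda$ form a polyhedral cone that contains $\lambda$ and lies in $\mathbb R^d_{\ge0}$. Each extreme ray satisfies $d-1$ independent equations $a\cdot r=0$ with $a\in\mathcal A$. By Cramer's rule, it contains a non-zero integer vector of $\ell_1$-norm at most $d!M^{d-1}\le R$. Carathéodory's theorem for cones gives the combination. If $a\cdot\lambda=0$, then $a$ is orthogonal to all its terms. If $a\cdot\lambda>0$, then $a$ is non-negative on all terms and positive on one. The negative case is symmetric. ∎

Consider the zonotope $Z=\{\sum_{a\in\mathcal A}t_aa:0\le t_a\le1\}$, and put
$$g(r)=\min_{z\in Z}r\cdot z=\sum_{a\in\mathcal A}\min(0,a\cdot r).$$
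For $r\in\mathcal R$ we have $g(r)\le-1$. For $s>0$, the *$s$-margin* of a point $x$ in direction $r$ is $r\cdot x-sg(r)$. Call $r,r'$ *opposed* if $a\cdot r>0>a\cdot r'$ for some $a\in\mathcal A$.

**Fact 2.** *(a) A point lies in $sZ+\mathbb R^d_{\ge0}$ if and only if its $s$-margins in all directions of $\mathcal R$ are non-negative. (b) If $z\in sZ$ and $r,r'\in\mathcal R$ are opposed, then the $s$-margins of $z$ in these directions sum to at least $s$.*

*Proof.* (a) The margins of such a point are clearly non-negative. Conversely, $g$ is linear on the cone of vectors conforming to any given $\lambda$. By Fact 1, non-negative margins on $\mathcal R$ imply $\lambda\cdot x\ge sg(\lambda)$ for all $\lambda\ge0$. The separation theorem gives the claim.

(b) Write $z=s\sum t_aa$. The margin in direction $r$ is
$$s\sum_{a\in\mathcal A}\bigl(t_a\,a\cdot r-\min(0,a\cdot r)\bigr),$$
and every term is non-negative. If $a\cdot r\ge1$ and $a\cdot r'\le-1$, then $a$ contributes at least $st_a$ to the first margin and at least $s(1-t_a)$ to the second. ∎

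### A.2 Proof of Lemma 1

The case $j=0$ is trivial, so let $j\ge1$. Write $\hat\mu=\mu/\|\mu\|_1$.

*From order to certificates.* Let the empty sequence have all edges inside $X$ as its permit. For each non-empty $\gamma$ we choose a convex combination $\lambda_\gamma$ of the normalized entries of $\gamma$, and a vector $h_\gamma$ of order at least $j-|\gamma|+1$ at $\lambda_\gamma$. We let $H_\gamma$ be the permit of edges of non-negative slack for this pair.

For $\gamma=(\mu)$, take $\lambda_\gamma=\hat\mu$. To extend $\gamma$ by $\mu$, put
$$\lambda_{\gamma\mu}=(1-\delta)\lambda_\gamma+\delta\hat\mu$$
for a small $\delta>0$, and choose $h_{\gamma\mu}$ close to $h_\gamma$ by Definition 3. There are finitely many edges, so we can ensure that every negative slack stays negative. Thus $H_{\gamma\mu}\subseteq H_\gamma$.

Summing slacks along a cycle $c$ in $H_{\gamma\mu}$ gives $\lambda_{\gamma\mu}\cdot w(c)\ge0$. If $w(c)$ is orthogonal to all entries of $\gamma$, this says that $\mu\cdot w(c)\ge0$. The same holds when $\gamma$ is empty.

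*From certificates to order.* Say that $\gamma=(\mu_1,\dots,\mu_i)$ *represents* $\lambda$ if, for each $a\in\mathcal A$, the sign of $a\cdot\lambda$ is that of the first non-zero number among $a\cdot\mu_1,\dots,a\cdot\mu_i$, and is zero if there is none. In this case $H_\gamma$ has no cycle of negative $\lambda\cdot w$-weight. For any $f\in\mathbb R^X$ we can then define
$$f^{\gamma,\lambda}(u)=\max\{f(u')-\lambda\cdot w(\rho):\rho\text{ is a path in }H_\gamma\text{ from $u$ to $u'$}\}.$$
The empty path is allowed, and the maximum is attained on a simple path. All edges of $H_\gamma$ have non-negative slack for $(\lambda,f^{\gamma,\lambda})$.

We claim the following. If $\gamma$ has length $i\in[1;j]$ and represents $\lambda$, and all edges of $H_\gamma$ have non-negative slack for $(\lambda,h)$, then $h$ has order at least $j-i+1$ at $\lambda$.

Such an $h$ is inductive, which settles $i=j$. Let $i<j$, and let $\lambda'$ be so close to $\lambda$ that all non-zero signs of $a\cdot\lambda$, for $a\in\mathcal A$, are preserved. Choose $\mu$ for $\lambda'$ by Fact 1. Then $\gamma\mu$ represents $\lambda'$. By downward induction, $h'=h^{\gamma\mu,\lambda'}$ has order at least $j-i$ at $\lambda'$. A path $\rho$ from $u$ to $u'$ in $H_{\gamma\mu}\subseteq H_\gamma$ satisfies $h(u')-\lambda\cdot w(\rho)\le h(u)$. Therefore
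$$h(u)\le h'(u)\le h(u)+nW\|\lambda'-\lambda\|_1,$$
which proves the claim.

By Fact 1, every $\lambda$ is represented by a sequence $\gamma$ of length one. Applying the claim to $f^{\gamma,\lambda}$ with $f=0$ finishes the proof. ∎

### A.3 Proof of Lemma 2

For $x\in[0;B]^d$, let $\ell(u,x)$ be the number of steps that Player 0 can survive from $u$ with charge $x$ and capacity $B$. It is monotone in $x$, and $\ell(u,B\mathbf 1)=L_u(B)$.

Suppose $L_v(B)\ge nT$. The lifetimes of the other $n-1$ nodes miss one of the $n$ intervals $[iT,(i+1)T)$ with $0\le i<n$. Call it $[t_0,t_0+T)$, and let
$$X=\{u:L_u(B)\ge t_0+T\}.$$
Then $v\in X$, and $\ell(u,x)\ge t_0$ implies $u\in X$.

Put $\varepsilon=2B/T$. For $u\in X$, define
$$P_u=\{x+\varepsilon(T-t)\mathbf 1: x\in[0;B]^d,\ t\in[0;T],\ \ell(u,x)\ge t_0+t\}\subseteq[0,3B]^d,$$
and let $h_\lambda(u)=\min_{p\in P_u}\lambda\cdot p$.

The choice $x=B\mathbf 1$, $t=T$ shows $h_\lambda(u)\le B$. Any choice with $t=0$ has value at least $2B$. So a minimizing pair $(x,t)$ has $t\ge1$.

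Hence, for some edge $e=(u,u')$ if $u\in V_0$, and for every such edge if $u\in V_1$, the next charge $x'\le x+w(e)$ is non-negative and satisfies $\ell(u',x')\ge t_0+t-1$. Then $u'\in X$ and
$$h_\lambda(u')\le\lambda\cdot x'+\varepsilon(T-t+1)\le h_\lambda(u)+\lambda\cdot w(e)+\varepsilon.$$
So $X$ is an arena and the family is $\varepsilon$-inductive.

For infinite lifetimes, take $P_u=\{x:\ell(u,x)=\infty\}$. The same one-step argument applies with $\varepsilon=0$. ∎

### A.4 Proof of Lemma 3

Let $\delta=\kappa/(7\Lambda)$. For $\gamma=(\mu_1,\dots,\mu_i)$ with $1\le i\le j$, define
$$\lambda_1=\hat\mu_1,\qquad\lambda_{m+1}=(1-\delta^m)\lambda_m+\delta^m\hat\mu_{m+1}.$$
Let $H_\gamma$ consist of the edges whose slack for $(\lambda_i,h_{\lambda_i})$ is at least $-\kappa\delta^{i-1}$. This is a permit, because $\varepsilon\le\kappa\delta^{j-1}$. The empty sequence gets all edges inside $X$.

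The slack of an edge is $(2\Lambda+W)$-Lipschitz in $\lambda$, and $\|\lambda_{i+1}-\lambda_i\|_1\le2\delta^i$. Since
$$\kappa\delta^i+2\delta^i(2\Lambda+W)\le7\Lambda\delta^i=\kappa\delta^{i-1},$$
the permits are nested.

Let $c$ be a simple cycle in $H_\gamma$ whose weight is orthogonal to $\mu_1,\dots,\mu_{i-1}$. Summing slacks gives
$$\delta^{i-1}\hat\mu_i\cdot w(c)=\lambda_i\cdot w(c)\ge-n\kappa\delta^{i-1}.$$
Thus $\mu_i\cdot w(c)\ge-n\kappa dR=-\frac12$. This number is an integer, so it is non-negative. ∎

### A.5 Proof of Lemma 4

**Modified weights.** For the empty sequence put $w^{()}=w$, and define
$$w^{\gamma\mu}(e)=w^\gamma(e)+(M+1)\bigl(\mu\cdot w^\gamma(e)\bigr)\mathbf 1.$$
For $|\gamma|\le d$, all entries of $w^\gamma(e)$ have absolute value at most $N=W(1+(M+1)dR)^d$. Put $\eta=ndRN$.

Consider a simple cycle $c$ in $H_{\gamma\mu}$. There are two cases.

- If $w(c)$ is orthogonal to all entries of $\gamma$, then $w^\gamma(c)=w(c)\in\mathcal A$ and $\mu\cdot w(c)\ge0$.
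- Otherwise the first non-zero product is at least $1$. The corresponding modification makes the weight of $c$ at least $\mathbf 1$, and later modifications only increase it.

In both cases $r\cdot w^\gamma(c)\ge0$ for every $r$ conforming to $\mu$. Every path splits into simple cycles and a simple path. Hence
$$r\cdot w^\gamma(\rho)\ge-\eta\tag{1}$$
for every path $\rho$ in $H_{\gamma\mu}$ and every $r\in\mathcal M$ conforming to $\mu$. This includes $r=\mu$.

**The induction.** Define
$$Q=16Md^2R^{d+1},\qquad C_0=N,\qquad C_{m+1}=(2+3M|\mathcal A|)\,Q^d\,(C_m+2d\eta).$$
Then $C_*=C_d\le(2dnW)^{O(d^4)}$ is moderate. We prove the following by induction on $m\in[0;j]$.

> If $|\gamma|=j-m$, then from every node of $X$, Player 0 can stay in $H_\gamma$ and keep the $w^\gamma$-drawdown at most $C_mb$ for $b^{m+1}$ steps.

The case $m=j$ gives the lemma. For $m=0$, any strategy in $H_\gamma$ works. Assume the statement for $m<j$, fix $\gamma$ of length $j-m-1$, and write $\bar w=w^\gamma$. Define
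$$\sigma_p=Q^{d-p}(C_m+2d\eta)b\quad(0\le p\le d),\qquad\theta_p=3d^2R^d\sigma_{p+1}\quad(0\le p<d).$$
The choice of $Q$ gives
$$5MR\,\theta_p\le\sigma_p-\sigma_{p+1}.\tag{2}$$

**The strategy.** The play is divided into epochs. Between epochs, Player 0 stores a number $s\ge2\sigma_0$ and a point $z\in sZ$. Initially $s=2\sigma_0$ and $z=0$. During an epoch, the *margin* of $r\in\mathcal R$ means the $s$-margin, in direction $r$, of $z$ plus the $\bar w$-weight of the epoch so far.

An epoch has stages $p=0,1,\dots$. At the start of stage $p$, let $A_p$ be the set of $r\in\mathcal R$ with margin less than $\sigma_p$.

- If $A_p$ is empty, Player 0 lets the play make one step in $H_\gamma$. The epoch ends and is called *short*.
- Otherwise, she chooses a basis of $\operatorname{span}A_p$ from $A_p$ and lets $\mu\in\mathcal M$ be its sum. She then plays a *phase*, using the strategy of the induction hypothesis for $\gamma\mu$. The phase stops as soon as it has lasted $b^{m+1}$ steps or its $\mu\cdot\bar w$-weight has reached $\theta_p$. If it has lasted $b^{m+1}$ steps, the epoch ends and is called *long*. Otherwise stage $p+1$ begins.

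We show that at the start of stage $p$,
$$A_p\subseteq A_0,\qquad\dim\operatorname{span}A_p\le d-p,\qquad\text{all margins are at least }-p\eta.\tag{3}$$
This holds for $p=0$. It implies $A_d=\emptyset$ if stage $d$ is reached, so the strategy is well defined. Suppose that (3) holds and that stage $p$ has a phase.

**Step 1: every $r\in A_p$ conforms to $\mu$.** By Fact 2(b) and $s\ge2\sigma_0$, no two vectors of $A_0$ are opposed. Let $a\in\mathcal A$ with $a\cdot r<0$. Then $a$ is non-positive on all chosen basis vectors. It is non-zero on one of them, because $r$ lies in their span. Hence $a\cdot\mu<0$, as required. By (1), the margin of each $r\in A_p$ drops by at most $\eta$ during the phase.

**Step 2: the phase has $\bar w$-drawdown at most $5M\theta_p$.** By (1) and the stopping rule, every prefix of the phase has $\mu\cdot\bar w$-weight in $[-\eta,\theta_p+\eta]$. So every infix $\rho$ has
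$$\mu\cdot\bar w(\rho)\le\theta_p+2\eta\le2\theta_p.$$
The induction hypothesis gives $w^{\gamma\mu}_i(\rho)\ge-C_mb\ge-\theta_p$ for each $i$. Therefore
$$\bar w_i(\rho)=w^{\gamma\mu}_i(\rho)-(M+1)\,\mu\cdot\bar w(\rho)\ge-(2M+3)\theta_p\ge-5M\theta_p.$$
By (2), each $r\notin A_p$ still has margin at least $\sigma_{p+1}$ after the phase. Together with Step 1, all margins are now at least $-(p+1)\eta$. If the epoch continues, then $A_{p+1}\subseteq A_p$.

**Step 3: if the epoch continues, the dimension drops.** Let $y$ be the $\bar w$-weight of the phase, so $\mu\cdot y\ge\theta_p$. For $r\in A_{p+1}$, comparing the margins before and after the phase gives
$$-\eta\le r\cdot y<\sigma_{p+1}+p\eta.$$
Hence $|r\cdot y|\le2\sigma_{p+1}$.

Suppose that $A_{p+1}$ and $A_p$ have the same span. Write $\mu=\sum_{i=1}^q\alpha_ir_i$ in a basis chosen from $A_{p+1}$. Restrict to $q$ coordinates on which this basis is independent, and apply Cramer's rule. The denominator is a non-zero integer. The numerator is bounded by the product of the $\ell_1$-norms of its columns. Thus $|\alpha_i|\le dR^d$, and
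$$\mu\cdot y\le2d^2R^d\sigma_{p+1}<\theta_p.$$
This is a contradiction, so (3) holds for $p+1$.

**Ending an epoch.** In a short epoch, all margins are at least $\sigma_d\ge RN$ before the final step. They are therefore non-negative after it, and we keep $s$ unchanged.

After a long epoch, all margins are at least $-d\eta$. We increase $s$ by $d\eta$, which makes them non-negative because $g(r)\le-1$.

In both cases, Fact 2(a) gives a point $z'\in sZ$, for the updated $s$, such that
$$z'\le z+\bar w(\text{epoch}).\tag{4}$$
Player 0 stores $z'$ for the next epoch.

**Bounding the drawdown.** Consider the play until the end of the $b$-th long epoch, or the whole play if that moment never comes. This part has at least $b^{m+2}$ steps, since every epoch is non-empty and every long epoch has at least $b^{m+1}$ steps. Throughout it, $s\le2\sigma_0+bd\eta\le3\sigma_0$.

By Step 2 and (2), the drawdown within one epoch is at most
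$$\sum_{p<d}(\sigma_p-\sigma_{p+1})+N\le\sigma_0.$$
All stored points lie in $3\sigma_0Z$, which has width at most $3\sigma_0M|\mathcal A|$ in each coordinate. Summing (4) shows that any block of consecutive complete epochs loses at most this amount in each coordinate.

An arbitrary infix consists of such a block and at most two parts of epochs. Its loss is therefore at most $(2+3M|\mathcal A|)\sigma_0=C_{m+1}b$. ∎

### A.6 Proof of Theorem 1 and Corollary 1

*Large exponents.* Suppose $k\ge d+1$. By Lemmas 1 and 4, $L_v(C_*b)\ge b^{d+1}$ for all $b\ge1$. For $b=n(2C_*)^d$ we have $b^{d+1}\ge n(C_*b+1)^d$. So $L_v(C_*b)=\infty$, and $C_*b$ is moderate.

Lemma 2 now gives a continuous inductive family on an arena containing $v$. By induction on $j$, every member of a continuous inductive family has order at least $j$. Hence $k=\infty$. This proves item 1 and the first part of item 2.

*Finite exponents.* Let $k\le d$. By Lemma 1, some arena $X$ containing $v$ has a $(k-1)$-certificate, and no arena containing $v$ has a $k$-certificate. Lemma 4 gives $L_v(B)\ge\lfloor B/C_*\rfloor^k$.

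For the upper bound, put $T=(21WB/\kappa)^k$. If $L_v(B)\ge nT$, then Lemma 2 gives a $3WB$-Lipschitz family that is $\varepsilon$-inductive with
$$\varepsilon=\frac{2B}{T}\le\frac{\kappa^k}{(21WB)^{k-1}}.$$
Lemma 3 turns it into a $k$-certificate, which is impossible. Therefore $L_v(B)<nT\le(21nWB/\kappa)^k$.

*One strategy for all times.* Play the strategies of Lemma 4 in $X$ for $b=1,2,4,\dots$, each for $b^k$ steps. If step $t\ge1$ belongs to the block with parameter $b$, then $b\le2t^{1/k}$. The drawdown so far is at most
$$C_*(1+2+\dots+b)\le4C_*t^{1/k}.$$

Let $C$ be the maximum of the moderate constants found above. For any strategy $\pi$, item 2 gives $t\le(C\max(D_\pi(t),1))^k$. This is the remaining claim of item 3.

*The algorithm.* Compute all lifetimes for $B=2C^{2d+1}$ by backward induction. For this $B$, the intervals $[(B/C)^k,(CB)^k]$ with $k\in[1;d]$ are pairwise disjoint. So $L_v(B)$ determines $k(v)$. The running time is polynomial in $n(B+1)^d$. ∎

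### A.7 Proof of Proposition 1

We use $k$ coordinates with unit vectors $e_1,\dots,e_k$. Further coordinates have weight zero. The nodes are the vectors $s\in\{-1,1\}^{k-1}$, all owned by Player 0. Each node has one edge of each type $i\in[1;k]$. Type 1 is a self-loop, and type $i\ge2$ flips $s_{i-1}$. The weight is $s_i(e_i-e_k)$ for $i<k$, and $-e_k$ for $i=k$.

Consider a path of drawdown at most $B$, with $N_i$ edges of type $i$. The coordinates of every infix have a non-positive sum, so each has absolute value at most $kB$. Only edges of type $k$ lower the sum, so $N_k\le kB$. For $i<k$, the edges of type $i$ between two edges of type $i+1$ all move coordinate $i$ in the same direction. Thus $N_i\le kB(N_{i+1}+1)$, and the path has length $O(B^k)$.

Conversely, let $b$ be even. Let $S_1$ consist of $b$ edges of type 1, and let $S_{i+1}$ repeat $b$ times the sequence $S_i$ followed by an edge of type $i+1$. For $i<k$, consecutive copies of $S_i$ within $S_{i+1}$ move coordinate $i$ by $b$ in opposite directions. Along $S_k$, each of the first $k-1$ coordinates therefore stays in $[-b,b]$, and the last stays in $[-kb,kb]$. So $S_k$ has drawdown at most $2kb$ and length at least $b^k$.

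The lifetime is $\Theta(B^k)$, and Theorem 1 shows that the exponent is $k$. ∎

### A.8 Proof of Lemma 5

For $A\subseteq\mathbb R^d$ we have
$$\operatorname{conv}A+d\operatorname{conv}A=A+d\operatorname{conv}A.\tag{5}$$
Indeed, by Carathéodory's theorem, a point on the left is a non-negative combination of $d+1$ points of $A$ with coefficients summing to $d+1$. One coefficient is at least $1$, and we split off that point. The other inclusion is clear.

Let $P_u$ be the sets defining the family, and write $\tilde w=w+\varepsilon\mathbf 1$. For $u\in X\cap V_0$, put
$$A_u=\bigcup_{e=(u,u'),\ u'\in X}\bigl(P_{u'}-\tilde w(e)\bigr)\subseteq[-2W,\Lambda+W]^d.$$
The family is $\varepsilon$-inductive at every $\lambda\in\Delta$. By the separation theorem, this implies
$$\begin{aligned}
\operatorname{conv}P_u&\subseteq\operatorname{conv}A_u+\mathbb R^d_{\ge0}&&\text{for }u\in X\cap V_0,\\
\operatorname{conv}P_u+\tilde w(e)&\subseteq\operatorname{conv}P_{u'}+\mathbb R^d_{\ge0}&&\text{for }u\in X\cap V_1,\ e=(u,u').
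\end{aligned}\tag{6}$$
Define
$$Y=d\sum_{u\in X\cap V_0}\bigl(\operatorname{conv}A_u+2W\mathbf 1\bigr),\qquad K_u=\operatorname{conv}P_u+Y,\qquad U_u=K_u+\mathbb R^d_{\ge0}.$$
Then $K_u\subseteq[0,B]^d$ for $B=\Lambda+dn(\Lambda+3W)$. By (5), $\operatorname{conv}A_u+Y=A_u+Y$ for every $u\in X\cap V_0$.

Let $x\in U_u$. If $u\in V_0$, then (6) gives $x\in A_u+Y+\mathbb R^d_{\ge0}$. Thus $x+\tilde w(e)\in U_{u'}$ for some edge $e=(u,u')$. If $u\in V_1$, then (6) gives this for every outgoing edge.

Each $U_u$ is a full-dimensional, upward closed polyhedron, so its inner facet normals can be scaled to lie in $\Delta$. Let $S$ contain these normals for all $u\in X$, and put $g_\lambda=\min_{y\in Y}\lambda\cdot y$. The minimum of $\lambda\cdot x$ over $U_u$ is $h_\lambda(u)+g_\lambda$. So the safe credits at $u$ are exactly the points of $U_u$, and the composition is conflict-free.

Finally, every point of $U_u$ dominates a point of $K_u\subseteq[0,B]^d$. It still does so after capping at $B$, and $B\mathbf 1\in U_u$. Hence the composition has capacity $B$. ∎

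### A.9 Proof of Theorem 2

By Theorem 1, $\{u:k(u)=\infty\}=\{u:L_u(C)=\infty\}$. Call this set $X$. If it is non-empty, Lemma 2 gives an inductive family of width $C$ on it. Lemma 5 then gives a conflict-free composition on $X$ with moderate capacity $B$. So (a) implies (c) and (d).

As in A.6, every member of a continuous inductive family has every finite order. So (c) implies (a).

Following a conflict-free composition from a safe credit wins the multi-energy objective. By [15], (d) implies (b).

Assume (b), and let $\pi$ be a winning strategy with $m$ memory states. In the product of the graph with $\pi$, no reachable cycle is negative in any coordinate, since otherwise repeating it would give a losing play. Thus every $\pi$-path has drawdown at most $nmW$. Theorem 1 gives (a).

The same bound shows that every node visited by $\pi$ lies in $X$. Starting with credit $(B+nmW)\mathbf 1$, the uncapped credit never falls below $B\mathbf 1$ and is always safe. So the composition allows every move of $\pi$. ∎

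### A.10 Proof of Theorem 3

Let $C_1$ be the constant of Theorem 1.

For item 1, take $b=\lceil(4nC_1/\varepsilon)^{1/(k-1)}\rceil$, $B=C_1b$ and $T=\lfloor b^k/n\rfloor$. Then $L_v(B)\ge b^k\ge nT$, and
$$2B/T\le4nC_1b^{1-k}\le\varepsilon.$$
Lemma 2 gives an $\varepsilon$-inductive family of width $3B$, which is at most a moderate multiple of $\beta$. Lemma 5 gives the composition.

For item 2, no arena containing $v$ has a $k$-certificate. Lemma 3 yields $\varepsilon>\kappa^k/(7\Lambda)^{k-1}$, and so $\Lambda\ge\kappa^2\beta/7$.

For item 3, the strategy has $w$-drawdown at most $2B$ for $\lfloor B/\varepsilon\rfloor$ steps. Hence
$$\frac{B}{2\varepsilon}\le L_v(\lceil2B\rceil)\le(3C_1B)^k,$$
which gives $B\ge\beta/(18C_1^2)$. ∎

### A.11 Proof of Corollaries 2 and 3

If $k(v)\ge2$, Theorem 1 gives a strategy with drawdown at most $C\sqrt t$. It wins the multi-mean-payoff objective.

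Conversely, let $X$ be the winning region of that objective. The objective is prefix-independent, so $X$ is an arena and winning strategies stay in it. For each $\mu\in\mathcal M$, these strategies also win the one-dimensional mean-payoff game with weights $\mu\cdot w$ on $X$. Mean-payoff games have positional optimal strategies that work from all nodes [11]. Such a strategy, together with all edges of Player 1, forms a permit with no cycle of negative $\mu\cdot w$-weight. These permits form a $1$-certificate. By Lemma 1, $k\ge2$ on $X$.

For Corollary 3, use the $d+1$ weights $w'=(w,-\sum_iw_i)$. For a path, let $m$ be the largest $\ell_\infty$-norm of the $w$-weight of a prefix, and let $D$ be its $w'$-drawdown. Then $D\le2dm$ and $m\le dD$. Now apply Theorem 1 and Corollary 1 to $w'$. ∎

### A.12 Proof of Theorem 4

We use the following theorem of Zuleger [16]. Let $S$ be a strongly connected graph with at least one edge and weights in $\mathbb Z^d$. Let $T_S(N)$ be the supremum of the lengths of paths all of whose prefixes have weight at least $-N\mathbf 1$. Then either $T_S(N)=\Theta(N^{k_S})$ for an integer $1\le k_S\le2^d$, or $T_S(N)\ge2^{\Omega(N)}$, with infinite values allowed. In the second case we put $k_S=\infty$.

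For a positional strategy $\tau$ of Player 1, let $G_\tau$ be the resulting one-player graph. Define
$$k'=\min_\tau\max_S k_S,$$
where $S$ ranges over the strongly connected components of $G_\tau$ that contain an edge and are reachable from $v$. Put $f(t)=t^{1/k'}$ if $k'<\infty$, and $f(t)=\log(t+2)$ otherwise.

*Lower bound.* Let $k'<\infty$, and fix a minimizing $\tau$. Against any strategy of Player 0, the play stays in one component $S$ from some time $t_0$ on. If the strategy has deficit $N$ at time $t\ge t_0$, then $t-t_0\le T_S(N+t_0W)$. Since $k_S\le k'$, the deficit is $\Omega(t^{1/k'})$.

*Upper bound.* Call a node *good* in a graph if Player 0 has a strategy from it with deficit $O(f)$.

First, $v$ is good in every $G_\tau$. Move to a component with $k_S\ge k'$. For $N=1,2,4,\dots$, traverse a path that needs credit at most $N$ and has length $\Omega(N^{k'})$, or $2^{\Omega(N)}$ if $k'=\infty$. Connect these paths by paths of length less than $n$. During the part for $N$, the deficit is $O(N)$. The length of the preceding part shows that $N=O(f(t))$.

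We now show, by induction on the number of edges, that a node which is good in every $G_\tau$ is good in $G$. This is trivial if Player 1 has no choices. Otherwise, pick a Player 1 node $p$ with at least two outgoing edges, and split them into two non-empty sets. This gives graphs $G_1$ and $G_2$, and $v$ is good in both by induction.

Suppose that $p$ is not good in $G_i$. Then a strategy witnessing that $v$ is good in $G_i$ never reaches $p$, because its continuation from $p$ would have deficit $O(f)$. So it also works in $G$.

Suppose instead that $p$ is good in both graphs. Player 0 follows her strategy for $v$ in $G_1$ until the play reaches $p$. After that, she cuts the play at its visits to $p$ and assigns each piece to $G_1$ or $G_2$ according to its first edge. The pieces assigned to $G_i$ form a path from $p$ in $G_i$, on which she follows her strategy for $p$ in $G_i$.

The weight of a prefix of length at most $t$ is then the sum of the weights of three paths. Each has length at most $t$ and follows one of three fixed strategies with deficit $O(f)$. So the deficit in $G$ is $O(f)$. ∎
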